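\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Learning Mixtures of Markov Chains in Polynomial Time\\ from Paired Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logs of sequential behavior usually pool users of several unobserved types, and a mixture of Markov chains is the basic model for such data. Known algorithms that are polynomial in the number $K$ of types need well-separated chains that mix quickly, or else rank conditions. We remove all of these requirements when each user contributes two trajectories. We learn the law of the data in total variation, in time polynomial in $K$ and in every other parameter. Our one assumption is coverage of states, which every mixture of time-homogeneous chains satisfies if starting states are uniform. First, we use cross moments of the two trajectories to compress a large family of functions to $K$ functions that nearly span the laws of the types. Each compression inflates the error by a polynomial factor. We then show that the families learned on short time windows can be combined so that the error is \emph{squared}, which repays this factor at every stage. For stationary reversible chains, one trajectory per user suffices, since it can be split at its midpoint. A statistical query lower bound shows that this fails without reversibility.
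\end{abstract}

\section{Introduction}

Browsing sessions, treatment histories and routes through a city are all naturally described by Markov chains. A population rarely follows a single chain, though. Users have types, the type determines the dynamics, and the logs do not record it. This leads to the problem of learning a mixture of $K$ Markov chains, or of $K$ Markov decision processes (MDPs), from unlabeled trajectories \citep{gupta,kausik23}.

Efficient algorithms for this problem follow one of two routes. They cluster trajectories, which requires the chains to mix within the horizon and to differ noticeably. Or they factor a matrix of short-trail frequencies, which requires that matrix to have full rank. Neither requirement is needed statistically: the model has polynomially many parameters, so polynomially many samples determine the law of the data. The obstacle is computation. Can a mixture of many Markov chains be learned in polynomial time with no mixing, separation or rank condition?

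With one trajectory per user, this problem contains the problem of learning juntas. We show that with two, the answer is yes, provided states are covered. Our starting point is the subspace estimator that \citet{kausik24} designed for linear latent bandits. They form two conditionally independent estimates for each user, correct them by a matrix, and average their cross products. The noise cancels, and a low-rank matrix remains. This works for \emph{any} feature map, including a nonlinear one that was itself learned a moment earlier. We can therefore apply it repeatedly, to longer and longer time windows.

Repetition has a cost. Every application multiplies the total variation error by a polynomial, and even $\log H$ applications over a horizon $H$ make the result quasi-polynomial. Our main technical contribution is a way to stop this growth. We contribute the following.

\begin{itemize}
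\item \textbf{Subspace method:} SPAN compresses a family of functions that approximately spans the laws of the types to just $K$ functions. It needs no eigengap, and its output error is linear in its input error.
\item \textbf{Error correction:} From families with error $\eta$ on all shorter windows, we build a family with error $2H\eta^2$ on the current window.
\item \textbf{Polynomial-time algorithm:} MEND alternates these two steps. It learns the mixture in fully polynomial time (Theorem~\ref{thm:main}). The chains may be periodic, reducible, time-varying or nearly identical, and the weights may be arbitrarily small.
\item \textbf{One trajectory:} The same guarantee holds with one trajectory per user for stationary reversible chains. For general stationary chains, no statistical query algorithm achieves it.
\end{itemize}

\textbf{Related work.} Our result draws on, and should be compared with, three bodies of work.

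\begin{itemize}
\item \textbf{Mixtures of Markov chains.} \citet{gupta} and \citet{spaeh} use trails of three states under rank conditions, which limit $K$ in terms of the number of states. \citet{kausik23} cluster trajectories of length $\widetilde O(K^{3/2}t_{\rm mix})$ under a separation condition, and \citet{lee} obtain near-optimal clustering error for ergodic chains. These works recover parameters or labels, which are not identifiable in our setting. A mixture is also a hidden Markov model. Such models are learnable under singular value bounds \citep{hsu}, or with an oracle that continues any prefix the learner chooses \citep{mahajan,liumoitra}. Our data are passive. To our knowledge, no earlier algorithm for passive data is polynomial in $K$ without a separation or rank condition, with either one or two trajectories per user.

\item \textbf{Mixture learning without separation.} For mixtures of $K$ product distributions on $H$ bits, \citet{fos} and \citet{chenmoitra} need time $H^{\poly(K)}$. \citet{liuli} and \citet{dk} compress high-order moments one factor at a time, and the idea of repeated compression is theirs. \citet{dodao} obtain polynomial-time density estimation for arbitrary identity-covariance Gaussian mixtures. The projections of \citet{liuli,dk} are contractions in a fixed Euclidean norm, which controls total variation when the components lie near one known distribution. We have no such reference distribution for Markov chains, so we correct errors instead.

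\item \textbf{Tools.} Cross moments of split samples were used before \citet{kausik24} by \citet{kong} and \citet{kausik23}. Our error-squaring identity has the algebraic form of doubly robust estimation \citep{jiangli} and of the tangent-space projector for tensor trains \citep{lubich}. Our correction matrix comes from the Lewis weight iteration of \citet{cohenpeng}. Our sampler is a branching process in the style of \citet{aldous}, and the principle that crude counts suffice for accurate sampling is due to \citet{sinclair}. We prove the versions that we use.
\end{itemize}

\section{Markov Chains With Latent Types}

Let $\mathcal S$ be a set of $S$ states and $\mathcal O$ a set of $O$ labels. A \emph{step} is a pair $y\in\mathcal O\times\mathcal S$, consisting of a label and the next state. Both are observed.

\begin{definition}
A \emph{paired mixture} with horizon $H$ has $K$ types. Type $i$ has a weight $w_i$, a law $\nu_i$ on $\mathcal S^2$, and kernels $p_{i,h}(y\mid s)$ for $1\le h\le H$. To generate a \emph{record} $(X,X')$, draw $i\sim w$ and starting states $(X_0,X_0')\sim\nu_i$, and run the kernels of type $i$ independently from the two starting states. The type is hidden. We write $P$ for the law of a record and $P_1$ for the law of $X$.
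\end{definition}

Ordinary Markov chains have $O=1$. A mixture of MDPs is obtained by letting the label be the action and the reward. The behavior policy must then be Markov, but it can be unknown and can depend on the type.

Our goal is to estimate $P$ in total variation. One cannot ask for the parameters: for $S=H=1$ and $O=2$, the law $P$ reveals only two moments of a distribution over coin biases.

Write $X_h$ for the state at time $h$. Call $(h,s)$ \emph{live} for type $i$ if, under that type, $X_h=s$ or $X_h'=s$ with positive probability. A step of positive probability from a live pair leads to a live pair.

\begin{assumption}[Coverage]\label{as:cov}
We are given $\rho>0$ and told that a specified one of the following holds.
\begin{enumerate}
\item[(a)] $\Pr(X_h=X_h'=s\mid i)\ge\rho$ whenever $h<H$ and $(h,s)$ is live for $i$.
\item[(b)] The kernels do not depend on $h$, and $\nu_i(s,s)\ge\rho$ whenever some $(h,s)$ is live for $i$.
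\end{enumerate}
\end{assumption}

If the starting states are independent and uniform, then (b) holds with $\rho=1/S^2$ for \emph{every} choice of time-homogeneous kernels. No coverage of actions, rewards or transitions is required.

\textbf{Challenges with many types.} A trajectory need not reveal its type, so clustering is unavailable. Short windows need not determine the law of long ones, so low-order moments are insufficient. The laws of the types do span a space of dimension at most $K$, but it sits inside a space of exponential dimension. We must find it, evaluate its elements and integrate them, all implicitly.

\paragraph{Additional Notation.} A path $x$ on the window $[a,b]$ consists of a state $x_a$ and steps $y_{a+1},\dots,y_b$. Its states are $x_a,\dots,x_b$. A function of a subwindow is applied to $x$ by restriction. We set
\[
T_i^{a,b}(x)=\prod_{h=a+1}^b p_{i,h}(y_h\mid x_{h-1}),\qquad \|f\|_s=\sum_{x:\,x_a=s}|f(x)|.
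\]
For a real function, $\|f\|_1$ sums $|f|$ over the whole domain. For a vector, $|v|=\sum_l|v_l|$ and $\|v\|_M^2=v^\top Mv$. Given $\varepsilon,\delta\in(0,1)$, we fix
\[
r=2HS^2OK^2,\quad A=4r,\quad \eta=\frac{\varepsilon}{144rH^2},\quad \zeta=2H\eta^2,\quad \beta=4H\zeta,\quad w_0=\frac\eta K,\quad \delta'=\frac{\delta}{12H^2S}.
\]
Type $i$ is \emph{relevant} at $(h,s)$ if $w_i\ge w_0$ and $(h,s)$ is live for $i$. Running time counts real arithmetic operations, with eigendecompositions and draws from standard distributions as primitives.

\section{Estimating Latent Subspaces From Pairs}

We describe the latent subspace of each window by the following object.

\begin{definition}
A \emph{dictionary} for $[a,b]$ is a map $f^{a,b}$ from paths on $[a,b]$ to $\R^K$. It is \emph{valid} if for every state $s$:
\begin{enumerate}
\item[(D1)] $\|f_j^{a,b}\|_s\le1$ for all $j$;
\item[(D2)] for each $i$ relevant at $(a,s)$, some $z$ with $\|z\|_\infty\le A$ has $\|T_i^{a,b}-\ip z{f^{a,b}}\|_s\le\eta$.
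\end{enumerate}
\end{definition}

The dictionary $f^{a,a}=(1,0,\dots,0)$ is valid with zero error. The coefficients $z$ appear only in the analysis, and we never compute them. We obtain each dictionary by compressing a larger family.

\begin{definition}
A \emph{frame} on a finite set $\Omega$ is a map $F:\Omega\to\R^r$ with $\|F_l\|_1\le1$ for all $l$. It \emph{$\gamma$-represents} a distribution $T$ if $\|T-\ip\alpha F\|_1\le\gamma$ for some $\alpha$ with $\|\alpha\|_\infty\le A^2$. It is \emph{$V$-tractable} if we can evaluate $F$ and can draw a random nonnegative measure $\hat\mu$, given as a weighted list of points, with
\[
\E\,\hat\mu(x)=|F(x)|\ \text{ for all }x,\qquad \E\,\hat\mu(\Omega)^2\le V.
\]
\end{definition}

\paragraph{How does the second trajectory help?} Let $\phi$ be any feature map on paths from $(a,s)$, and let $\theta_i$ be its mean under $T_i^{a,b}$. Conditional independence gives
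\begin{equation}\label{eq:cross}
\E\big[\ind\{X_a=X_a'=s\}\,\phi(X)\phi(X')^\top\big]=\sum_{i=1}^K w_i\Pr(X_a=X_a'=s\mid i)\,\theta_i\theta_i^\top .
\end{equation}
This matrix has rank at most $K$. Its terms are positive semidefinite, so no type can be canceled by the others. Its top $K$ eigenvectors therefore nearly span every relevant $\theta_i$.

\paragraph{On corrections.} We want $\theta_i$ to be the \emph{coefficient vector} of $T_i^{a,b}$ in some basis of the frame. As in \citet{kausik24}, this calls for multiplying the features by an inverse Gram matrix. The weights in that Gram matrix matter. The standard ridge bound turns an error $\gamma$ into $\sqrt\gamma$, which would undo the squaring in the next section. We use Lewis weights, which come from an approximate fixed point of
\begin{equation}\label{eq:lewis}
\Phi(M)=\lambda I+\sum_{x:\,F(x)\ne0}\frac{F(x)F(x)^\top}{\|F(x)\|_{M^{-1}}},\qquad \lambda=\frac{\gamma^2}{9rA^4}.
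\end{equation}

\begin{algorithm}[htbp]
\caption{Subspace from PAired ruNs (SPAN)}\label{alg:span}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a tractable frame $F$ on the paths on $[a,b]$ that start at $s$, accuracy $\gamma$, and $n$ fresh records.
\STATE \textbf{Iterate} from $M_0=I$, letting $M_{t+1}$ be a Monte Carlo estimate of $\Phi(M_t)$, for $t=0,\dots,m$, where $m=\lceil\log_2(10\ln(2r/\lambda))\rceil$. Put $M=M_m$ and $D=M_{m+1}$.
\STATE \textbf{Define} $g=M^{-1/2}F$ and $\phi=M^{1/2}D^{-1}F/\|F\|_{M^{-1}}$, with $\phi=0$ where $F=0$.
\STATE \textbf{Compute} $\hat C$, the average over records of $\frac12\ind\{X_a=X_a'=s\}\big(\phi(X)\phi(X')^\top+\phi(X')\phi(X)^\top\big)$. Under Assumption~\ref{as:cov}(b), read each record on $[0,b-a]$ in place of $[a,b]$.
\STATE \textbf{Obtain} $U$, the orthonormal eigenvectors of the $K$ largest eigenvalues of $\hat C$.
\RETURN $f=U^\top g/(2r)$.
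\end{algorithmic}
\end{algorithm}

\begin{lemma}[Corrected Features]\label{lem:correct}
Let $F$ be a $V$-tractable frame on any finite set, and let $\gamma\in(0,1)$. Using $\poly(r,V,1/\gamma,1/\delta')$ draws of $\hat\mu$, lines 2 and 3 ensure the following with probability at least $1-\delta'$.
\begin{enumerate}
\item[(i)] $\sum_x\|g(x)\|_2\le2r$, and $\|g(x)\|_2\le\lambda^{-1/2}|F(x)|$ for all $x$.
\item[(ii)] $\|\phi(x)\|_2\le2$ for all $x$.
\item[(iii)] Every distribution $T$ that $F$ $\gamma$-represents satisfies $\|T-\ip{\E_T\phi}g\|_1\le7r\gamma$.
\end{enumerate}
\end{lemma}

\begin{theorem}[SPAN Error]\label{thm:span}
Under Assumption~\ref{as:cov}, suppose that $F$ $\beta$-represents $T_i^{a,b}$, started at $s$, for every $i$ relevant at $(a,s)$. Run SPAN with $\gamma=\beta$ and $n=\lceil64/(\delta'w_0^2\rho^2\beta^4)\rceil$. With probability at least $1-2\delta'$, its output satisfies (D1) at $s$, and satisfies (D2) at $s$ with error $9r\beta$.
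\end{theorem}

\section{Shorter Windows Square the Error}

The obvious frame for $[a,b]$ multiplies the dictionaries of its two halves. Its error is about $2\eta$, which SPAN then inflates by a factor of order $r$. To do better, we cut the window at \emph{every} time at once.

For $a<b$, let the \emph{glued frame} $F^{a,b}$ list the functions
\begin{equation}\label{eq:frame}
\begin{aligned}
&f_j^{a,h-1}(x)\,\ind\{x_{h-1}=u,\ y_h=y\}\,f_l^{h,b}(x) &&(a<h\le b),\\
&f_j^{a,h}(x)\,\ind\{x_h=u\}\,f_l^{h,b}(x) &&(a<h<b),
\end{aligned}
\end{equation}
over all states $u$, steps $y$ and indices $j,l$. There are at most $r$ of them, and we pad with zeros. Only windows strictly inside $[a,b]$ appear.

Here is why this helps. Let $L_h$ approximate the law of one type on $[a,h]$. Extending $L_{h-1}$ by the true kernel does not give exactly $L_h$. It leaves a discrepancy of size $O(\eta)$. The true law is exactly the last approximation, extended by one step, plus all the discrepancies, each continued by the true law of the remaining path. We now replace each continuation by its dictionary approximation. This makes an error $\eta$ on a term that already has size $O(\eta)$.

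\begin{theorem}[Error Squaring]\label{thm:glue}
Suppose that the dictionaries of all windows strictly inside $[a,b]$ are valid. For every $s$, the map $F^{a,b}$ is a frame on the paths that start at $s$. It $\zeta$-represents $T_i^{a,b}$ for every $i$ relevant at $(a,s)$, where $\zeta=2H\eta^2$.
\end{theorem}

The argument uses the Markov property of a single type, which the mixture does not have. This is why we need a guarantee for each type separately, and hence why we need pairs.

\section{Tractable Learning with MEND}

It remains to make the glued frame tractable. Evaluation is easy: given a path $x$, we compute the frames and dictionaries of its $O(H^2)$ subwindows in order of length. Sampling is harder, because nested rejection sampling would take time exponential in the depth of the recursion.

Let $E^{a,b}(x)=|F^{a,b}(x)|$ for $a<b$, and let $E^{a,a}=1$. With $\Lambda=4A^4r/\zeta$, define
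\[
G^{a,b}=\big\{x:\ E^{a,b}(x)\le\Lambda\,E^{a,h}(x)\,E^{h,b}(x)\ \text{ for all }a<h<b\big\}.
\]
We \emph{prune} the frame by setting it to zero outside $G^{a,b}$. Pruning ensures that no prefix of small weight has completions of much larger total weight.

We then sample by a branching process. It starts with one particle, labeled $s$, at time $a$. A particle labeled $x$ at time $h<b$ has, independently for each step $y$, a Poisson number of children labeled $xy$, with mean $E^{a,h+1}(xy)/E^{a,h}(x)$. The measure $\hat\mu$ counts the particles at time $b$ whose labels lie in $G^{a,b}$.

\begin{lemma}[Pruning]\label{lem:prune}
Under the hypothesis of Theorem~\ref{thm:glue}, and for every $s$, the frame $F^{a,b}\ind_{G^{a,b}}$ $\beta$-represents $T_i^{a,b}$ for every $i$ relevant at $(a,s)$. The branching process makes it $V$-tractable with $V=(H+1)\Lambda r^2$, and creates at most $(H+1)r$ particles in expectation.
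\end{lemma}

\begin{algorithm}[htbp]
\caption{Mixture Estimation by Nested Dictionaries (MEND)}\label{alg:mend}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $f^{a,a}=(1,0,\dots,0)$ for all $a$.
\FOR{each window $[a,b]$ with $a<b$, in order of length, and each state $s$}
\STATE \textbf{Define} $f^{a,b}$ on paths that start at $s$ by running SPAN on $F^{a,b}\ind_{G^{a,b}}$, with $\gamma$ and $n$ as in Theorem~\ref{thm:span}.
\ENDFOR
\STATE \textbf{Form} the frame $F^\star$ on records with entries $\ind\{x_0=s,\,x_0'=s'\}\,f_j^{0,H}(x)\,f_l^{0,H}(x')$, padded with zeros.
\STATE \textbf{Compute} $g^\star,\phi^\star$ from $F^\star$ by lines 2 and 3 of SPAN, with $\gamma=4\eta$.
\RETURN $q=\ip{\hat\theta}{g^\star}$, where $\hat\theta$ is the average of $\phi^\star$ over $n$ fresh records.
\end{algorithmic}
\end{algorithm}

The error does not grow from one window to the next, because
\begin{equation}\label{eq:close}
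9r\beta=72\,rH^2\eta^2\le\eta .
\end{equation}

\begin{theorem}[MEND Guarantee]\label{thm:main}
Under Assumption~\ref{as:cov}, MEND uses
\[
\poly(K,S,O,H,1/\rho,1/\varepsilon,1/\delta)
\]
records and time. With probability at least $1-\delta$, its output $q$ satisfies $\|q-P\|_1\le\varepsilon$ and can be evaluated in polynomial time. It also yields a sampler, with polynomial expected running time, whose law is within $\varepsilon$ of $P$ in total variation. The same holds for an estimate $q_1$ of $P_1$.
\end{theorem}

Although we assume no separation, the output exploits whatever separation is present. It can tell whether two trajectories share a type at any horizon at which someone who knows the parameters could classify them.

\begin{corollary}[Same-Type Test]\label{cor:test}
Suppose that $X$ and $X'$ are i.i.d.\ given the type, and that some classifier recovers the type from $X$ with error probability $\alpha$. Draw trajectories $x,x'$ from two independent users, and declare their types equal if $q(x,x')>\frac12q_1(x)q_1(x')$. On the event of Theorem~\ref{thm:main}, this test errs with probability at most $6\alpha+5\varepsilon$.
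\end{corollary}

\section{Lower Bound}

MEND touches the data only through averages of bounded functions, each needed to inverse polynomial accuracy. It is thus a statistical query (SQ) algorithm \citep{kearns}. Such an algorithm submits functions with values in $[-1,1]$ and receives their means up to a tolerance $\tau$. The classical parity argument \citep{kearns,blum} shows that these algorithms need the second trajectory, even under coverage.

\begin{theorem}\label{thm:lower}
Let $1\le j\le d$. Consider mixtures of $K=2^{j-1}$ stationary, time-homogeneous chains on $2d$ states, with all nonzero stationary probabilities at least $1/(2d)$. Each user gives one trajectory of $d$ states. Suppose that an SQ algorithm makes $Q$ queries of tolerance $\tau$, and learns every such mixture to total variation error less than $1/4$ with probability at least $2/3$. Then
\[
Q/\tau^2\ \ge\ \tfrac23\tbinom dj-1 .
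\]
For $j=\lfloor\log_2d\rfloor$, we have $K\le d$ and the right side is $d^{\Omega(\log d)}$.
\end{theorem}

\section{When Is One Trajectory Enough?}

The hard instances move around a directed cycle. A reversible chain has no such direction. Seen from its midpoint, a stationary reversible trajectory consists of two independent runs of the same chain, one forward in time and one backward. We can therefore get our pair by splitting a single trajectory.

\begin{corollary}[Reversible Chains]\label{cor:rev}
Suppose that each user gives one trajectory $Y_0,\dots,Y_\ell$, with $\ell\ge2$, from a mixture of $K$ stationary reversible chains on $S$ states. Suppose that all nonzero stationary probabilities are at least $\rho$. Then the law of the entire trajectory can be learned, in the sense of Theorem~\ref{thm:main}, with $\poly(K,S,\ell,1/\rho,1/\varepsilon,1/\delta)$ trajectories and time.
\end{corollary}

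This covers mixtures of random walks on arbitrary undirected graphs, where $\rho\ge1/S^2$. The graphs may be disconnected or nearly identical, and $\ell$ may be far below their mixing times.

\section{Discussion, Limitations and Further Work}

We have shown that a second trajectory can replace mixing, separation and rank conditions in learning mixtures of Markov chains. The result has limitations. First, we have not removed coverage. A state that some type visits with tiny positive probability has no accurate dictionary for that type, and the proof of Theorem~\ref{thm:glue} then fails. We do not know whether polynomial time is possible with no dependence on $\rho$. Second, our exponents are large. The proof uses $O(K^2S^2H^{16}r^{10}/(\delta\rho^2\varepsilon^{10}))$ records, and we report no experiments. Third, the output is an evaluator and a sampler rather than a mixture of chains. For MDPs, it describes the logged policy only.

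Error squaring uses little beyond the fact that each type factors across an observed separator. It would be interesting to apply it to graphical models and to exploration in latent MDPs.

\begin{thebibliography}{99}\small
\bibitem[Aldous and Vazirani(1994)]{aldous} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem[Blum et~al.(1994)]{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Chen and Moitra(2019)]{chenmoitra} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. \emph{STOC}, 2019.
\bibitem[Cohen and Peng(2015)]{cohenpeng} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[Diakonikolas and Kane(2024)]{dk} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
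\bibitem[Do and Dao(2026)]{dodao} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\bibitem[Feldman et~al.(2008)]{fos} J.~Feldman, R.~O'Donnell and R.~Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.}, 2008.
\bibitem[Gupta et~al.(2016)]{gupta} R.~Gupta, R.~Kumar and S.~Vassilvitskii. On mixtures of Markov chains. \emph{NeurIPS}, 2016.
\bibitem[Hsu et~al.(2012)]{hsu} D.~Hsu, S.~Kakade and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{JCSS}, 2012.
\bibitem[Jiang and Li(2016)]{jiangli} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
\bibitem[Kausik et~al.(2023)]{kausik23} C.~Kausik, K.~Tan and A.~Tewari. Learning mixtures of Markov chains and MDPs. \emph{ICML}, 2023.
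\bibitem[Kausik et~al.(2024)]{kausik24} C.~Kausik, K.~Tan and A.~Tewari. Leveraging offline data in linear latent contextual bandits. arXiv:2405.17324.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.
\bibitem[Kong et~al.(2020)]{kong} W.~Kong, R.~Somani, Z.~Song, S.~Kakade and S.~Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem[Lee et~al.(2025)]{lee} J.~Lee, Y.~Jedra, A.~Prouti\`ere and S.-Y.~Yun. Near-optimal clustering in mixture of Markov chains. Preprint, 2025.
\bibitem[Liu and Li(2022)]{liuli} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem[Liu and Moitra(2025)]{liumoitra} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. \emph{STOC}, 2025.
\bibitem[Lubich et~al.(2015)]{lubich} C.~Lubich, I.~Oseledets and B.~Vandereycken. Time integration of tensor trains. \emph{SIAM J. Numer. Anal.}, 2015.
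\bibitem[Mahajan et~al.(2023)]{mahajan} G.~Mahajan, S.~Kakade, A.~Krishnamurthy and C.~Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023.
\bibitem[Sinclair and Jerrum(1989)]{sinclair} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 1989.
\bibitem[Spaeh and Tsourakakis(2023)]{spaeh} F.~Spaeh and C.~Tsourakakis. Learning mixtures of Markov chains with quality guarantees. \emph{WWW}, 2023.
\end{thebibliography}

\appendix

\section{Proofs for SPAN}

\subsection{Proof of Lemma~\ref{lem:correct}}

\textbf{Estimating $\Phi$.} We take $M_{t+1}$ to be $\lambda I$ plus the average, over $N$ fresh draws of $\hat\mu$, of
\[
\sum_x\hat\mu(x)\,\frac{F(x)F(x)^\top}{|F(x)|\,\|F(x)\|_{M_t^{-1}}}.
\]
This is unbiased for $\Phi(M_t)$, and $M_{t+1}\succeq\lambda I$ always. Suppose that $\|M_t\|\le4r^2$, as is true for $t=0$. The displayed fraction then has Frobenius norm at most $\|M_t\|^{1/2}\le2r$. By Chebyshev's inequality,
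\begin{equation}\label{eq:mc}
\|M_{t+1}-\Phi(M_t)\|\le\lambda/20
\end{equation}
except with probability $1600r^2V/(N\lambda^2)$. Since $\sum_x|F(x)|\le r$, inequality \eqref{eq:mc} gives $\|M_{t+1}\|\le1.05\lambda+2r^2\le4r^2$. So $N=\lceil1600(m+1)r^2V/(\lambda^2\delta')\rceil$ ensures \eqref{eq:mc} for all $t\le m$ with probability at least $1-\delta'$. We work on this event.

\textbf{Convergence.} For positive definite matrices, let $d(B,B')$ be the least $c\ge0$ with $e^{-c}B'\preceq B\preceq e^cB'$. This is a metric. If $B\preceq e^cB'$ with $c\ge0$, then $\|v\|_{B^{-1}}\ge e^{-c/2}\|v\|_{B'^{-1}}$ for all $v$, and so $\Phi(B)\preceq e^{c/2}\Phi(B')$. Thus $\Phi$ shrinks distances by a factor of at least two. As $\Phi(M_t)\succeq\lambda I$, \eqref{eq:mc} gives $d(M_{t+1},\Phi(M_t))\le0.1$. Writing $d_t=d(M_t,\Phi(M_t))$, we get
\[
d_{t+1}\le0.1+\tfrac12d(M_t,M_{t+1})\le0.15+\tfrac12d_t .
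\]
Also $\lambda I\preceq\Phi(I)\preceq2rI$, so $d_0\le\ln(2r/\lambda)$. Hence $d_m\le0.3+2^{-m}d_0\le0.4$ and $d(M,D)\le0.5<\ln2$. In particular,
\begin{equation}\label{eq:cond}
\Phi(M)\preceq2M,\qquad \|M^{1/2}D^{-1}v\|_2\le2\|v\|_{M^{-1}}\ \text{ for all }v.
\end{equation}

\textbf{Parts (i) and (ii).} We have
\[
\sum_x\|g(x)\|_2=\sum_x\|F(x)\|_{M^{-1}}=\operatorname{tr}\big(M^{-1}(\Phi(M)-\lambda I)\big)\le2r .
\]
The pointwise bound follows from $M\succeq\lambda I$. Put $\psi=F/\|F\|_{M^{-1}}$, with $\psi=0$ where $F=0$. Then $\|\psi\|_{M^{-1}}\le1$ and $\phi=M^{1/2}D^{-1}\psi$, so \eqref{eq:cond} gives (ii).

\textbf{Part (iii).} Write $T=\ip\alpha F+e$ with $\|e\|_1\le\gamma$ and $\|\alpha\|_2\le A^2\sqrt r$. By \eqref{eq:lewis},
\[
\E_T\psi-D\alpha=(\Phi(M)-D-\lambda I)\alpha+\sum_xe(x)\psi(x).
\]
In the norm $\|\cdot\|_{M^{-1}}$, the first term is at most $1.05\sqrt\lambda\,A^2\sqrt r\le\gamma/2$, and the second is at most $\gamma$. So \eqref{eq:cond} gives $\|\E_T\phi-M^{1/2}\alpha\|_2\le3\gamma$. Since $\ip{M^{1/2}\alpha}g=\ip\alpha F$, part (i) yields
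\[
\|T-\ip{\E_T\phi}g\|_1\le\gamma+2r\cdot3\gamma\le7r\gamma. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:span}}

Condition on $g$ and $\phi$ satisfying Lemma~\ref{lem:correct}. The records are fresh, so $C=\E\hat C$ has the form $\sum_ic_i\theta_i\theta_i^\top$ in \eqref{eq:cross}. Under Assumption~\ref{as:cov}(b), the same is true with $c_i=w_i\nu_i(s,s)$, because $T_i^{0,b-a}$ is a time shift of $T_i^{a,b}$. In both cases $c_i\ge0$ for all $i$, and $c_i\ge w_0\rho$ for relevant $i$.

Let $\xi=w_0\rho\beta^2/2$. Each summand of $\hat C$ has Frobenius norm at most $4$. Hence $\|\hat C-C\|\le\xi$, except with probability $16/(n\xi^2)\le\delta'$. As $C$ has rank at most $K$, Weyl's inequality bounds the $(K+1)$-th largest eigenvalue of $\hat C$ by $\xi$. For every unit vector $v$ orthogonal to the columns of $U$,
\[
c_i\ip v{\theta_i}^2\le v^\top Cv\le v^\top\hat Cv+\xi\le2\xi .
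\]
So $\|\theta_i-UU^\top\theta_i\|_2\le\beta$ for every relevant $i$.

Lemma~\ref{lem:correct}(i) gives (D1). For (D2), take $z=2rU^\top\theta_i$. Then $\|z\|_\infty\le4r=A$ by Lemma~\ref{lem:correct}(ii), and $\ip zf=\ip{UU^\top\theta_i}g$. The error is at most $7r\beta+2r\beta=9r\beta$. \qed

\section{Proof of Theorem~\ref{thm:glue}}

Each function in \eqref{eq:frame} has $\|\cdot\|_s\le1$: sum first over the suffix and then over the prefix, using (D1) both times.

Fix $i$ relevant at $(a,s)$. We drop $i$ from the notation, consider only paths that start at $s$, and write $p_h=p_{i,h}(y_h\mid x_{h-1})$. Let $z^{c,d,u}$ be the coefficients from (D2) for the window $[c,d]$ and starting state $u$. Set $z^{c,d,u}=0$ if $(c,u)$ is not live. For $a<h<b$, define
\[
L_h(x)=\ind\{(h,x_h)\text{ is live}\}\,\ip{z^{a,h,s}}{f^{a,h}(x)},\qquad R_h(x)=\ip{z^{h,b,x_h}}{f^{h,b}(x)} .
\]
Also set $L_a=1$, $L_b=0$ and $R_b=1$. The law $T^{a,h}$ vanishes unless $(h,x_h)$ is live, so the indicator does not increase the error. Thus $\|L_h-T^{a,h}\|_s\le\eta$ for $a\le h<b$.

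\textbf{The discrepancies.} Let $\Delta_h=L_{h-1}p_h-L_h$ for $a<h\le b$. For $h<b$,
\[
\Delta_h=(L_{h-1}-T^{a,h-1})\,p_h-(L_h-T^{a,h}),
\]
so $\|\Delta_h\|_s\le2\eta$. Moreover, $\Delta_h$ vanishes unless $(h,x_h)$ is live, because steps of positive probability preserve liveness.

\textbf{The identity.} Since $p_hT^{h,b}=T^{h-1,b}$, the following sum telescopes:
\[
\sum_{h=a+1}^b\Delta_hT^{h,b}=\sum_{h=a+1}^b\big(L_{h-1}T^{h-1,b}-L_hT^{h,b}\big)=T^{a,b}.
\]
Define $\hat T=\sum_{h=a+1}^b\Delta_hR_h$. As $R_b=T^{b,b}$,
\[
T^{a,b}-\hat T=\sum_{h=a+1}^{b-1}\Delta_h\,\big(T^{h,b}-R_h\big).
\]
Fix $h$ and a prefix on $[a,h]$ with $\Delta_h\ne0$. Its endpoint is live, so (D2) bounds the sum of $|T^{h,b}-R_h|$ over its completions by $\eta$. Summing over prefixes and over $h$ gives $\|T^{a,b}-\hat T\|_s\le2H\eta^2$.

\textbf{The coefficients.} The product $L_{h-1}p_hR_h$ is a combination of the first kind of function in \eqref{eq:frame} with index $h$. The product $L_hR_h$ is a combination of the second kind. Each coefficient is a product of two numbers of absolute value at most $A$ and a number in $[0,1]$. Hence $\hat T=\ip\alpha{F^{a,b}}$ with $\|\alpha\|_\infty\le A^2$. \qed

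\section{Proofs for MEND}

\subsection{Proof of Lemma~\ref{lem:prune}}

\textbf{Pruning removes little mass.} Fix $i$ relevant at $(a,s)$ and drop it from the notation. Theorem~\ref{thm:glue} applies to every window $[c,d]\subseteq[a,b]$ with $c<d$ and every live starting state. Its approximation satisfies $|\hat T|\le A^2E^{c,d}$. On the set where $E^{c,d}<T^{c,d}/(2A^2)$, we therefore have $|T^{c,d}-\hat T|\ge T^{c,d}/2$. This set has probability at most $2\zeta$ under $T^{c,d}$.

Draw $x$ from $T^{a,b}$, started at $s$. Its prefix on $[a,h]$ has law $T^{a,h}$. The pair $(h,x_h)$ is almost surely live, and given $x_h$ the suffix has law $T^{h,b}$. So, except with probability $4(H-1)\zeta$,
\[
T^{a,b}(x)=T^{a,h}(x)\,T^{h,b}(x)\le4A^4E^{a,h}(x)E^{h,b}(x)\quad\text{for all }a<h<b .
\]
The mean of $E^{a,b}(x)/T^{a,b}(x)$ is at most $r$. By Markov's inequality, $E^{a,b}(x)\le(r/\zeta)\,T^{a,b}(x)$ except with probability $\zeta$. These two events together imply $x\in G^{a,b}$. Hence
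\[
\|T^{a,b}-\hat T\ind_{G^{a,b}}\|_s\le4(H-1)\zeta+\zeta+\zeta\le\beta .
\]

\textbf{First moment.} Put $\mu=E^{a,b}\ind_{G^{a,b}}$. Call a label reachable if it and all of its prefixes have positive $E$. The offspring means telescope, so the expected number of particles with a reachable label $x$ at time $h$ is $E^{a,h}(x)$. Other labels never occur. Each generation thus has at most $r$ particles in expectation. By the definition of $G^{a,b}$, every $x$ with $\mu(x)>0$ is reachable. So $\E\hat\mu=\mu$.

\textbf{Second moment.} For a reachable $x$ on $[a,h]$, let $\mu[x]$ be the total $\mu$-mass of its completions. Let $Y_x$ be the contribution to the total mass of $\hat\mu$ from one particle labeled $x$ and its descendants. Then
\[
\E Y_x=\mu[x]/E^{a,h}(x)\le\Lambda r .
\]
For $a<h<b$, the inequality follows from the definition of $G^{a,b}$ and $\|E^{h,b}\|_{x_h}\le r$. For $h=a$ and $h=b$, the ratio is at most $r$ and $1$, respectively.

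For $h<b$, the variable $Y_x$ is a sum of independent compound Poisson variables, so
\[
\E Y_x^2=(\E Y_x)^2+\sum_y\frac{E^{a,h+1}(xy)}{E^{a,h}(x)}\,\E Y_{xy}^2 .
\]
For $h=b$, it is deterministic. Unrolling from the root, with sums over reachable labels, gives
\[
\E Y_s^2=\sum_{h=a}^b\sum_{x\text{ on }[a,h]}E^{a,h}(x)\,(\E Y_x)^2\le\Lambda r\sum_{h=a}^b\sum_{x\text{ on }[a,h]}\mu[x]\le(H+1)\Lambda r^2. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{All dictionaries are valid.} We use induction on the length of the window. If all shorter dictionaries are valid, Lemma~\ref{lem:prune} supplies the hypothesis of Theorem~\ref{thm:span}. By \eqref{eq:close}, the new dictionary is valid unless one of its calls to SPAN fails. There are at most $H^2S$ calls in all. Each fails with probability at most $2\delta'$, given that the earlier ones succeeded.

\textbf{The final frame represents $P$.} Write $T_{i,s}$ for $T_i^{0,H}$ started at $s$, and $f$ for $f^{0,H}$. Then
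\begin{equation}\label{eq:record}
P=\sum_iw_i\sum_{s,s'}\nu_i(s,s')\,T_{i,s}\otimes T_{i,s'} .
\end{equation}
Dropping the types with $w_i<w_0$ changes this by at most $Kw_0=\eta$ in $\|\cdot\|_1$. In every remaining nonzero term, $i$ is relevant at both $(0,s)$ and $(0,s')$. Replacing both factors by their approximations from (D2) costs at most $2\eta+\eta^2\le3\eta$ in total. The resulting coefficients on $F^\star$ are at most $A^2$ in absolute value. So $F^\star$, which has $S^2K^2\le r$ entries before padding, $4\eta$-represents $P$.

\textbf{The final frame is tractable.} We have $|F^\star(x,x')|=|f(x)|\,|f(x')|$. Lemma~\ref{lem:correct}(i) gives $|f(x)|\le\lambda^{-1/2}\mu(x)$, where $\lambda$ and $\mu$ belong to the window $[0,H]$. Run the branching process once from each starting state, and give a particle labeled $x$ the weight $|f(x)|/\mu(x)$. This random measure has mean $|f|$, and its total mass has second moment at most $S^2V/\lambda$. The product of two independent copies makes $F^\star$ $(S^2V/\lambda)^2$-tractable.

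\textbf{Accuracy.} Apply Lemma~\ref{lem:correct} with $\gamma=4\eta$. By Chebyshev's inequality, $\|\hat\theta-\E_P\phi^\star\|_2\le4\eta$, except with probability $1/(4n\eta^2)\le\delta'$. Therefore
\[
\|q-P\|_1\le7r\cdot4\eta+2r\cdot4\eta=36r\eta\le\varepsilon/4 .
\]
The estimate $q_1$ is obtained in the same way from the frame with entries $\ind\{x_0=s\}f_j(x)$.

\textbf{Sampling.} Let $q_+=\max(q,0)$, so that $\|q_+-P\|_1\le\varepsilon/4$. By Lemma~\ref{lem:correct}(i) and (ii), $q_+$ is at most a known polynomial times $|F^\star|$. Reweighting once more gives a random measure $\hat\sigma$ with mean $q_+$. Its total mass $Z$ satisfies $\E Z^2\le V'$ for a known polynomial $V'$.

Put $B=4V'/\varepsilon$, and repeat the following until a point is output. Draw $\hat\sigma$. If $Z\le B$, then with probability $Z/B$ output a point drawn from $\hat\sigma/Z$. The output law is proportional to $\tilde q=\E[\hat\sigma\ind\{Z\le B\}]$, and
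\[
\|q_+-\tilde q\|_1=\E[Z\ind\{Z>B\}]\le V'/B=\varepsilon/4 .
\]
So $\|\tilde q-P\|_1\le\varepsilon/2$, and normalizing $\tilde q$ at most doubles this distance. Each trial succeeds with probability $\|\tilde q\|_1/B\ge1/(2B)$. The same construction applies to $q_1$.

\textbf{Running time and confidence.} Each dictionary is stored as one $K\times r$ matrix per starting state. Evaluating a dictionary at $x$, including the pruning test, uses only subwindows of the same path $x$, so it takes polynomial time. Each particle needs at most $OS$ such evaluations. All sample sizes above are polynomial. By Lemma~\ref{lem:prune}, the expected work up to and including the first failed call is at most a known polynomial $W$. We halt after $2W/\delta$ operations. The total failure probability is at most $(2H^2S+4)\delta'+\delta/2\le\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

Let $Q_i$ be the law of one trajectory of type $i$, and let $\Gamma=P-\frac12P_1\otimes P_1$. For a set $\mathcal T$ of pairs, define
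\[
\mathcal R(\mathcal T)=\sum_i\big(w_i-\tfrac12w_i^2\big)(Q_i\otimes Q_i)(\mathcal T^c)+\tfrac12\sum_{i\ne j}w_iw_j\,(Q_i\otimes Q_j)(\mathcal T).
\]
This equals a constant minus $\Gamma(\mathcal T)$. Since $w_i-\frac12w_i^2\ge\frac12w_i^2$, the test that declares equality on $\mathcal T$ errs with probability at most $2\mathcal R(\mathcal T)$.

Let $\mathcal T^\star$ be the set on which the given classifier assigns the same type to both trajectories. A union bound over its two possible mistakes gives $\mathcal R(\mathcal T^\star)\le2\alpha+\alpha$. Our set $\mathcal T$ maximizes $\hat\Gamma(\mathcal T)$, where $\hat\Gamma=q-\frac12q_1\otimes q_1$. Also $\|\hat\Gamma-\Gamma\|_1\le\varepsilon+\frac12\cdot3\varepsilon$. Hence $\mathcal R(\mathcal T)\le\mathcal R(\mathcal T^\star)+\|\hat\Gamma-\Gamma\|_1\le3\alpha+\frac52\varepsilon$. \qed

\section{Proofs for One Trajectory}

\subsection{Proof of Theorem~\ref{thm:lower}}

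The states are $\mathbb Z_d\times\{0,1\}$. Fix $J\subseteq\mathbb Z_d$ of size $j$. The types are the strings $c\in\{0,1\}^J$ of even parity, with equal weights. From position $t$, type $c$ moves to $(t+1,v)$. Here $v=c_{t+1}$ if $t+1\in J$, and $v$ is a fair bit otherwise. Choosing the position uniformly and the bit by the same rule gives a stationary law, with values in $\{0,1/(2d),1/d\}$.

A trajectory of $d$ states is equivalent to a uniform starting position and an independent string $u\in\{0,1\}^d$. The string has density $1+\chi_J$ with respect to the uniform law, where $\chi_J(u)=(-1)^{\sum_{t\in J}u_t}$. The laws for distinct sets $J$ are at total variation distance $1/2$.

Let the oracle answer with the mean under uniform $u$ whenever that answer is within tolerance. Fix the random bits of the algorithm, and consider the run in which it always receives these answers. For any query, the true mean differs from this answer by the Fourier coefficient at $J$ of the query, averaged over the starting position. By Parseval's identity, the difference exceeds $\tau$ for at most $\tau^{-2}$ sets $J$.

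So this run is the actual run for all but $Q\tau^{-2}$ sets. Its output is within distance less than $1/4$ of at most one of the laws. Averaging over the random bits and over a uniform $J$ gives $\frac23\binom dj\le Q\tau^{-2}+1$. \qed

\subsection{Proof of Corollary~\ref{cor:rev}}

Let $\pi_i$ be the stationary law of type $i$, and let $H=\lfloor\ell/2\rfloor$. Set $X_h=Y_{H+h}$ and $X_h'=Y_{H-h}$ for $0\le h\le H$. Given the type and $Y_H$, these two paths are independent by the Markov property. By reversibility, both follow the transition matrix of that type. They form a record with $\nu_i(s,s)=\pi_i(s)$. Every live state lies in the support of $\pi_i$, so Assumption~\ref{as:cov}(b) holds. If $\ell=2H$, the record is the whole trajectory, and Theorem~\ref{thm:main} applies.

If $\ell=2H+1$, learn the dictionaries from the same records. In the last line of MEND, use instead $X_h=Y_{H+1+h}$ and $X_h'=Y_{H-h}$, which together make up the whole trajectory. Their law has the form \eqref{eq:record}, with both starting states in the support of $\pi_i$. Once the dictionaries are valid, this is all that the proof of Theorem~\ref{thm:main} uses. \qed

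\end{document}
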